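\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Dwell-Time-Free Safe Reconfiguration of Open Multi-Robot Formations under a Range Condition of Sharp Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider open teams of double-integrator robots in $\mathbb R^3$ that must keep specified pairs farther apart than $d_{\min}$ and linked pairs closer than $d_{\max}$. A recent barrier-Lyapunov design is practically stable for initial errors below a saddle level and under an average dwell time. We give a different distributed barrier controller, which replaces each separation constraint by a rotating half-space. Inputs are unsaturated. The team size, the entry speeds and the lengths of new links are bounded, and desired formations and new pairs have a fixed clearance. Suppose that the constrained pairs form a tree, or that $d_{\max}>\sqrt3(c-1)d_{\min}$, where $c$ is the length of their longest cycle. Then, from every admissible initial condition and without any dwell time, the constraints hold, the inputs are bounded, the system is uniformly practically stable, and each new link is established within a prescribed time. Without disturbances, the errors obey an exponentially decaying bound in each mode. The linear dependence on $c$ is necessary in the worst case: we construct teams with $d_{\max}>(c/9)d_{\min}$ that no controller can reconfigure. For all but finitely many ratios $d_{\max}/d_{\min}$, centrally planned half-spaces give the same guarantees whenever the desired formations are reachable, with link deadlines that may restart at switches.
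\end{abstract}

\section{INTRODUCTION}
An open multi-robot system (OMRS) gains and loses members while it operates, for example when aerial vehicles take turns recharging. Its controller must prevent collisions and keep communication links within range throughout these changes. It should also complete them, since a vehicle with a low battery cannot wait indefinitely for the link that replaces it.

Stability notions for open networks were developed in \cite{FF} and, through switched systems of varying dimension, in \cite{Xue}. The latter approach rests on a transition-dependent average dwell time. It was combined with barrier Lyapunov functions (BLFs) for constrained first-order agents in \cite{Res1}.

For fixed teams, collision and range constraints have been treated with navigation functions \cite{Cheng}, BLFs \cite{Res2}, prescribed performance \cite{Huang}, and convex lifted coordinates on planar trees \cite{Lift}. The certificates of \cite{Pur} apply to first-order robots whose initial disagreement is smaller than the clearance of a planned motion. Links are restored in prescribed time in \cite{Liu}, provided that a quadratic program stays feasible. Admission under deadlines is solved in \cite{Shi} for ordered chains, and is otherwise planned centrally within fixed half-spaces.

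The closest work is that of \c{S}ekercio\u{g}lu, De Carli and Dimarogonas \cite{SDD}, whose model, formation manager and prospective edges we adopt. Their Proposition~1 gives uniform practical stability and constraint satisfaction for double integrators. It requires finitely many modes, an average dwell time, initial errors in a sublevel set below the saddle of the BLF, and a small energy increase at each switch. It separates neighbors only, and it does not bound the time needed to establish a prospective edge.

In this paper, we remove these requirements by changing the controller. We keep a bound on the team size and mild admission conditions (Assumptions~\ref{a1}--\ref{a2}). Theorem~\ref{main} shows that, if the graph of constrained pairs is a tree or has longest cycle $c$ with $d_{\max}>\sqrt3(c-1)d_{\min}$, then safety and practical stability hold from every admissible state under arbitrarily fast switching. Prospective edges are established by a chosen deadline, and each mode is exponentially stable in the absence of disturbances. The constrained pairs may be the neighbors only, all pairs, or anything in between. For other ranges, apart from finitely many ratios, a centrally planned variant needs only that the desired formations be reachable, which is necessary for any controller. Its deadlines may restart at switches. Proposition~\ref{lock} shows that the order of the range condition cannot be improved.

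Several ingredients are known. Separating half-spaces \cite{Zhou}, rotating half-spaces \cite{Park}, ordering points along an axis \cite{Farber} and shrinking bounds for joining agents \cite{Lee} have all been used before. We also use Minty's potentials \cite{Minty}, an interior-point estimate from the theory of reflected processes \cite{Tanaka}, and ideas from tensegrity and hard-sphere theory \cite{RW,CDR,BBK}. Our contributions are an edge-local rotation rule that remains jointly feasible with the range constraints, an energy estimate that does not count switches, and the locked teams.

\textit{Notation:} $|\cdot|$ is the Euclidean norm, $(r)_+=\max\{r,0\}$, and $\mathbf b_1,\mathbf b_2,\mathbf b_3$ is the standard basis of $\mathbb R^3$. We set $\sgn r=1$ for $r\ge0$ and $\sgn r=-1$ otherwise. Signals are right-continuous.

\section{Model and Problem Formulation}
The mode $\phi=\sigma(t)$ is constant between switching instants $0=t_0<t_1<\cdots$. We require only that these instants have no finite accumulation point. The set $\mathcal V_\phi$ contains all controlled robots, including those still approaching the team. They carry distinct integer labels and obey
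\begin{equation}\label{sys}
\dot x_i=v_i,\qquad \dot v_i=u_i+w_i,\qquad x_i,v_i\in\mathbb R^3 .
\end{equation}
The disturbances are measurable, with $|w_i|\le\bar w$ for some $\bar w$ unknown to the controller. We write $\|w\|$ for the essential supremum of the stacked disturbance. The model of \cite{SDD} has $w=0$.

\subsection{Interaction topology and inter-robot constraints}
A mode specifies a connected undirected graph $(\mathcal V_\phi,\mathcal E_\phi)$, a set of pairs $\mathcal H_\phi\supseteq\mathcal E_\phi$ to be kept apart, and desired positions $x_d$. For a pair $k=(i,j)$, always listed with $i>j$, let
\[
\delta_k=x_i-x_j,\qquad d_k=|\delta_k|,\qquad e_k=\delta_k-\delta_{d,k},
\]
where $\delta_{d,k}=\delta_k(x_d)$. The vector $e$ stacks the $e_k$ with $k\in\mathcal E_\phi$. An edge is \emph{prospective} while its range constraint is relaxed, and \emph{established} afterwards. With $0<d_{\min}<d_{\max}$, the constraints are
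\begin{equation}\label{con}
d_k>d_{\min}\ \ (k\in\mathcal H_\phi),\qquad d_k<d_{\max}\ \ (k\text{ established}).
\end{equation}
The choice $\mathcal H_\phi=\mathcal E_\phi$ is the problem of \cite{SDD}. Taking all pairs gives full collision avoidance.

Fix constants $\bar N$, $\epsilon>0$, $\bar v\ge0$ and $D\ge d_{\max}$.

\begin{ass}\label{a1}
Every mode has at most $\bar N$ robots. Its desired formation satisfies $|\delta_{d,k}|\ge d_{\min}+2\epsilon$ on $\mathcal H_\phi$ and $|\delta_{d,k}|\le d_{\max}-2\epsilon$ on $\mathcal E_\phi$.
\end{ass}

\begin{ass}\label{a2}
The constraints \eqref{con} hold at $t_0$. An edge has length at most $D$ when it is assigned. At each $t_l$ with $l\ge1$, an entering robot has speed at most $\bar v$, and a pair entering $\mathcal H_\phi$ has $d_k\ge d_{\min}+\epsilon$.
\end{ass}

There may be infinitely many modes. The initial velocities are arbitrary, and so is the initial distance to the boundary of \eqref{con}.

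\subsection{Problem formulation}
We seek a distributed controller that maintains \eqref{con}, establishes prospective edges within a given time $T>0$, and achieves $(e,v)\to0$ when $w=0$ and the mode stays active. The following condition is necessary for this.

\begin{defin}\label{reach}
Let $\phi=\sigma(t_l)$, and let $\mathcal E_l^0\subseteq\mathcal E_\phi$ consist of the edges established before $t_l$, or initially established if $l=0$. Put
\[
\mathcal A_l=\{x:\ d_k>d_{\min}\text{ on }\mathcal H_\phi,\ d_k<d_{\max}\text{ on }\mathcal E^0_l\}.
\]
The desired formation is \emph{reachable} at $t_l$ if $x(t_l)$ and $x_d$ lie in the same connected component of $\mathcal A_l$.
\end{defin}

Let $c_\phi$ be the length of a longest cycle of $(\mathcal V_\phi,\mathcal H_\phi)$. Set $\chi_\phi=\sqrt3(c_\phi-1)$, or $\chi_\phi=1$ if this graph is a tree. The \emph{range condition} is
\begin{equation}\label{range}
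d_{\max}>\chi_\phi\,d_{\min}.
\end{equation}
It is automatic for trees. For the distances simulated in \cite{SDD}, $d_{\max}/d_{\min}=1.65/0.45>2\sqrt3$, so it also holds when all cycles are triangles. For the complete graph on $N\geq3$ robots it reads $d_{\max}>\sqrt3(N-1)d_{\min}$.

\section{Control Design}
\subsection{Constrained formation control}
Each pair $k\in\mathcal H_\phi$ carries a unit vector $n_k(t)$, and each edge carries a relaxation $\rho_k(t)\ge0$. Define the \emph{margins}
\begin{align*}
h_k^-&=n_k^\top\delta_k-d_{\min}, && k\in\mathcal H_\phi,\\
h_k^+&=d_{\max}+\rho_k-d_k, && k\in\mathcal E_\phi .
\end{align*}
We index them jointly as $h_\kappa$. They are concave in $x$, and their positivity implies \eqref{con}.

We use the barrier $\beta(h)=(\epsilon-h)_+^2/h$ for $h>0$. It is convex and nonincreasing, vanishes for $h\ge\epsilon$, and satisfies
\begin{equation}\label{beta}
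|\beta'(h)|=\Big(\frac{\epsilon^2}{h^2}-1\Big)_{\!+},\qquad
\frac{\epsilon^2}{h}-2\epsilon\le\beta(h)\le\epsilon|\beta'(h)|.
\end{equation}
For gains $k_1,k_2>0$, let
\[
B=\sum_\kappa\beta(h_\kappa),\qquad W=\frac{k_1}{2}|e|^2+B,\qquad V=W+\frac12|v|^2 .
\]
The control law is
\begin{equation}\label{u}
u_i=-\nabla_{x_i}W-k_2(1+|v_i|)\,v_i .
\end{equation}
Robot $i$ needs its own velocity and the relative positions of its partners in $\mathcal H_\phi$. Those out of range are relayed, as is done for prospective edges in \cite{SDD}. The robots share a clock and the orientation of the axes.

\subsection{Open-team reconfiguration}
\subsubsection{Prospective edges}
An edge assigned at a switching instant $t_a$ receives
\begin{equation}\label{rho}
\rho_k(t)=\rho_k^0\Big(1-\frac{t-t_a}{T}\Big)_{\!+},\quad
\rho_k^0=(d_k(t_a)-d_{\max}+\epsilon)_+ .
\end{equation}
It is established once $\rho_k=0$. Initially established edges have $\rho_k=0$. The initialization is that of \cite{SDD}, but here the decay never slows down.

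\subsubsection{Rotating half-spaces}
Let $n_k^d=\delta_{d,k}/|\delta_{d,k}|$. At each $t_l$ the formation manager broadcasts the outcome of the test
\begin{equation}\label{test}
(n_k^d)^\top\delta_k(t_l)\ge d_{\min}+\epsilon\quad\text{for all }k\in\mathcal H_\phi .
\end{equation}
If it succeeds, then $n_k\equiv n_k^d$ throughout the mode. If it fails, one of the two rules below is applied.

Both rules \emph{interpolate} between unit vectors $n,n'$ with $n^\top n'\ge0$. This means normalizing $(1-\theta)n+\theta n'$ while $\theta$ runs linearly from $0$ to $1$. The result has derivative of norm at most $2$ with respect to $\theta$.

\emph{Local rule.} In three stages of duration $T/3$, the vector $n_k$ interpolates along
\begin{equation}\label{local}
\frac{\delta_k(t_l)}{d_k(t_l)}\to \sgn\big(\mathbf b_1^\top\delta_k(t_l)\big)\mathbf b_1\to\sgn\big(\mathbf b_2^\top\delta_{d,k}\big)\mathbf b_2\to n_k^d ,
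\end{equation}
and then stays at $n_k^d$. Consecutive vectors in \eqref{local} have nonnegative inner products, and each pair computes them from its own data. The robots first spread along one axis in their present order. They then sort themselves along a second axis in the desired order, and finally unfold.

\emph{Planned rule.} The manager reassigns every edge outside $\mathcal E_l^0$, using \eqref{rho} with $t_a=t_l$ and $\rho_k^0$ replaced by a constant $\bar\rho$. It supplies vectors $n_k$ that move from $\delta_k(t_l)/d_k(t_l)$ to $n_k^d$. These data are constructed in Lemma~\ref{L2}.

\subsubsection{Robot addition and removal}
As in \cite{SDD}, a joining robot is attached by prospective edges. A robot whose departure would disconnect the team is released after bridging edges are established. Each such step is a change of mode, and the analysis allows any changes consistent with Assumptions~\ref{a1}--\ref{a2}.

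\section{Stability Analysis}
The \emph{parameters} are $\bar N,d_{\min},d_{\max},\epsilon,\bar v,\bar w,D,T,k_1,k_2$, and the number $m_0$ below when it is used. The letter $C$ denotes positive constants that depend only on the parameters.

\subsection{Edge-based feasibility}
The analysis uses the following property of the signals $n_k$ and $\rho_k$.

\begin{defin}\label{feas}
The signals are \emph{uniformly feasible} if there are $L,\bar\rho,\mu>0$, depending only on the parameters, with two properties. First, $\rho_k\le\bar\rho$, and $|\dot n_k|\le L$ between switches. Second, for every $t$ some configuration $y$ has $h_\kappa(t,y)\ge\mu$ for all $\kappa$.
\end{defin}

The configuration $y$ is not computed by the robots and need not depend continuously on $t$. Whenever all $n_k=n_k^d$, Assumption~\ref{a1} allows $y=x_d$, with margins at least $2\epsilon$.

\begin{lem}\label{L1}
Under Assumptions~\ref{a1}--\ref{a2}, if every mode satisfies \eqref{range}, then the local rule is uniformly feasible.
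\end{lem}
\begin{proof}
We can take $L=6/T$ and $\bar\rho=D+\epsilon$. Fix a time in one of the three stages and put $\lambda=(d_{\min}+d_{\max})/(1+\chi_\phi)$. If the graph is a tree, choose $y$ with $\delta_k(y)=\lambda n_k$ for all $k$.

Otherwise, let $c=c_\phi$. For a configuration $z$ and an axis $a$, consider the signs $s_k^a=\sgn(\mathbf b_a^\top\delta_k(z))$. Orient $k=(i,j)$ toward $i$ if $s^a_k=1$, and toward $j$ otherwise. This orientation follows the lexicographic order of $(\mathbf b_a^\top z_i,i)$, so it is acyclic. We claim that there are numbers $r_i^a$ with
\begin{equation}\label{minty}
1\le s_k^a(r_i^a-r_j^a)\le c-1\quad\text{for all }k=(i,j)\in\mathcal H_\phi .
\end{equation}
This is Minty's argument \cite{Minty}. Give each oriented pair the weight $c-1$, and add the reverse arc with weight $-1$. A directed cycle has at most $c$ arcs. By acyclicity, at least one of them has weight $c-1$, so the total weight is nonnegative. Shortest-path distances from a fixed vertex therefore exist, and they satisfy \eqref{minty}.

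In the first stage, take $z=x(t_l)$ for all three axes. In the second, take $z=x(t_l)$ for the first axis and $z=x_d$ for the others. In the third, take $z=x_d$ for all axes. By \eqref{local}, we then have $s_k^a\mathbf b_a^\top n_k\ge0$ for all $k$ and $a$. With $y_i=\lambda(r_i^1,r_i^2,r_i^3)$, it follows from \eqref{minty} that
\[
n_k^\top\delta_k(y)\ge\lambda\sum_a|\mathbf b_a^\top n_k|\ge\lambda,\qquad d_k(y)\le\lambda\chi_\phi .
\]
In both cases, every margin of $y$ is at least
\[
\lambda-d_{\min}=d_{\max}-\lambda\chi_\phi=\frac{d_{\max}-\chi_\phi d_{\min}}{1+\chi_\phi}>0 .
\]
Since $\chi_\phi$ takes at most $\bar N$ values, this bound is uniform.
\end{proof}

\begin{lem}\label{L2}
There is a finite set $\mathcal Z$, depending only on $\bar N$, with the following property. Let Assumptions~\ref{a1}--\ref{a2} hold. Suppose that at each $t_l$ the desired formation is reachable and all edges have length at most $D$. Suppose also that either
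\begin{itemize}
\item $d_{\max}/d_{\min}\notin\mathcal Z$, or
\item for some $m_0>0$ and all $l$, $d_k(t_l)\ge d_{\min}+m_0$ on $\mathcal H_\phi$ and $d_k(t_l)\le d_{\max}-m_0$ on $\mathcal E_l^0$.
\end{itemize}
Then the planned rule can be made uniformly feasible, with $\bar\rho\ge D+\epsilon$ and $n_k=n_k^d$ from $t_l+T/2$ onward.
\end{lem}
\begin{proof}
Let $\mathcal Z$ consist of the numbers $R>1$ for which the following exist: a configuration $x$ of at most $\bar N$ points, sets $S$ and $S'$ of pairs with $d_k=1$ on $S$ and $d_k=R$ on $S'$, and weights $\omega_k\ge0$ with sum one, such that
\begin{equation}\label{stress}
\sum_{k\in S}\omega_k\nabla d_k(x)=\sum_{k\in S'}\omega_k\nabla d_k(x).
\end{equation}
For fixed $S$ and $S'$, the solutions $(x,\omega,R)$ form a semialgebraic set. Such a set has finitely many components, and each is connected by continuous, piecewise $C^1$ paths \cite[Ch.~2]{BCR}. Multiplying \eqref{stress} by $x$ gives $\sum_{S'}\omega_k=1/(1+R)>0$. Multiplying it by $\dot x$ along a path gives $0=\dot R\sum_{S'}\omega_k$. Hence $R$ is constant on each component, and $\mathcal Z$ is finite.

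Up to relabeling, there are finitely many choices of $(\mathcal V_\phi,\mathcal E_\phi,\mathcal H_\phi,\mathcal E_l^0)$. Fix one and write $\mathcal A=\mathcal A_l$. Let $\mathcal K$ be the set of configurations with zero mean, with $d_k\le D$ on $\mathcal E_\phi$, and with the non-strict versions of the inequalities defining $\mathcal A$. In the second alternative, tighten these inequalities by $\min\{m_0,2\epsilon\}$. The set $\mathcal K$ is compact and contains translates of $x(t_l)$ and $x_d$.

For each $x\in\mathcal K$ there is $y\in\mathcal A$ with
\begin{equation}\label{inner}
\delta_k(x)^\top\delta_k(y)/d_k(x)>d_{\min}\quad\text{for all }k\in\mathcal H_\phi .
\end{equation}
If $x\in\mathcal A$, take $y=x$. Otherwise $d_{\max}/d_{\min}\notin\mathcal Z$, so the constraints active at $x$ admit no relation \eqref{stress}. By Gordan's alternative, some direction strictly improves all of them to first order. A short step in that direction gives $y$.

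By compactness, there are a finite set $Y\subset\mathcal A$ and $\mu_1>0$ such that every $x\in\mathcal K$ satisfies \eqref{inner} with slack at least $\mu_1$ for some $y\in Y$. If $x\in\mathcal A$, the segment $[x,y]$ lies in $\mathcal A$ by convexity of the constraints $\delta_k(x)^\top\delta_k/d_k(x)>d_{\min}$ and $d_k<d_{\max}$. Join each two points of $Y$ that lie in the same component of $\mathcal A$ by a fixed polygonal path in $\mathcal A$. Choose $\bar\rho\ge D+\epsilon$ at least twice as large as all inter-robot distances on these finitely many paths.

Let $y,y'\in Y$ correspond to $x(t_l)$ and $x_d$. By reachability, they are joined by one of the paths. We use three stages of duration $T/6$.
\begin{enumerate}
\item Interpolate from $\delta_k(t_l)/d_k(t_l)$ to $\delta_k(y)/d_k(y)$.
\item Let $n_k=\delta_k/d_k$ along the path from $y$ to $y'$.
\item Interpolate from $\delta_k(y')/d_k(y')$ to $n_k^d$.
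\end{enumerate}
In Definition~\ref{feas} we use $y$, the current point of the path, and $y'$, respectively. In the first stage, both end vectors have inner product at least $d_{\min}+\mu_1$ with $\delta_k(y)$. The interpolant does too, since normalization only increases it. The third stage is identical. Reassigned edges have $\rho_k\ge\bar\rho/2$ during the three stages, so their margins are at least $d_{\max}$. The remaining margins and the rates $|\dot n_k|$ are controlled uniformly because the paths are finitely many.
\end{proof}

\subsection{Stability under topology switching}
We can now state the main result.

\begin{thm}\label{main}
Consider the OMRS \eqref{sys} under Assumptions~\ref{a1}--\ref{a2}, in closed loop with \eqref{u}, for any $k_1,k_2,T>0$. Suppose that either
\begin{enumerate}
\item[(a)] every mode satisfies \eqref{range} and the local rule is used, or
\item[(b)] the hypotheses of Lemma~\ref{L2} hold and its planned rule is used.
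\end{enumerate}
Then the following statements hold, with $C,\gamma>0$ depending only on the parameters, and with no dwell-time condition.
\begin{enumerate}
\item[(i)] The solution exists for all $t\ge0$, and
\begin{equation}\label{gups}
V(t)\le Ce^{-(t-s)}V(s)+C,\qquad t\ge s\ge0 .
\end{equation}
All margins are at least $\epsilon^2/(V+2\epsilon)$, and $|u|\le C(1+V^2)$. In particular, \eqref{con} always holds.
\item[(ii)] While it remains in the graph, an edge assigned at $t_a$ is established and shorter than $d_{\max}$ for all $t\ge t_a+T$. In case (a) this holds regardless of later switches. In case (b), $t_a$ is its latest reassignment.
\item[(iii)] For every $l$ and every $t\in[t_l,t_{l+1})$,
\begin{equation}\label{exp}
V(t)\le Ce^{-\gamma(t-t_l)}V(t_l)+C\|w\|^2 .
\end{equation}
If $t_l$ is the last switch, then $t_{l+1}=\infty$.
\end{enumerate}
\end{thm}

We first record what happens at a switch.
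\begin{itemize}
\item[(P)] If a margin is below $\epsilon$ at $t_l$ with $l\ge1$, its constraint was present just before $t_l$, with no larger margin. If $h_k^-(t_l)<\epsilon$ with $l\geq0$, then $n_k(t_l)=\delta_k(t_l)/d_k(t_l)$.
\end{itemize}
Indeed, a range margin is either continuous at $t_l$ or is set to at least $\epsilon$. If \eqref{test} succeeds, all separation margins are at least $\epsilon$. If it fails, then $h_k^-(t_l)=d_k-d_{\min}$. This is the largest value over all unit vectors $n_k$, and it is at least $\epsilon$ for a new pair.

By (P), a switch cannot increase $B$. The moving constraints can still do work on the robots, at a rate bounded by a multiple of
\[
\Lambda=\sum_\kappa|\beta'(h_\kappa)| .
\]
The next lemma bounds this work without counting switches.

\begin{lem}\label{L3}
Under the hypotheses of Theorem~\ref{main}, on any interval $[s,t]$ on which the solution exists with positive margins,
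\begin{equation}\label{imp}
\int_s^t\Lambda\le C\Big(1+\int_s^t(1+|v|)\Big)\Big(1+\sup_{[s,t]}|v|\Big).
\end{equation}
\end{lem}
\begin{proof}
Uniform feasibility holds by Lemma~\ref{L1} or Lemma~\ref{L2}. In a configuration with positive margins, all distances are at most $\bar D=\bar N(d_{\max}+\bar\rho)$. Let $g_\kappa$ be the gradient of $h_\kappa$ with respect to $\delta_k$, which is $n_k$ or $-\delta_k/d_k$. Between switches, the derivatives of $h_\kappa$, $g_\kappa$ and $\delta_k/d_k$ are bounded by $C_1(1+|v|)$, where $C_1$ depends only on the parameters. Put
\[
h_0=\tfrac12\min\{\epsilon,\mu\},\qquad \eta=\frac{h_0}{2C_1(1+2\bar D)} .
\]
Call $[p,p')$ a \emph{window} if $\int_p^{p'}(1+|v|)\le\eta$, and if either $p$ is a switching instant or $(p,p')$ contains none. Cut $[s,t)$ into pieces on which this integral is at most $\eta$. Then cut each piece at its first interior switching instant, if there is one. This gives at most $2+2\eta^{-1}\int_s^t(1+|v|)$ windows. It therefore suffices to prove $\int\Lambda\le C(1+\sup|v|)$ on one window.

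Suppose that $h_\kappa(\tau)<h_0$ at a time $\tau$ in the window. Follow this constraint backward in time, applying (P) at each switch. It is present throughout $[p,\tau]$, with margin below $h_0+C_1\eta<\epsilon$. Moreover,
\begin{equation}\label{gvar}
|g_\kappa(\tau)-g_\kappa(p)|\le C_1\eta .
\end{equation}
This is immediate for a range constraint, and also when $(p,\tau]$ contains no switch. In the remaining case $p$ is a switching instant. By (P), $n_k=\delta_k/d_k$ both at $p$ and at the last switch $t_l\le\tau$. Adding the variation of $\delta_k/d_k$ on $[p,t_l]$ to that of $n_k$ on $[t_l,\tau]$ gives \eqref{gvar}.

Take $y$ from Definition~\ref{feas} at time $p$ and let $\xi=y-x(p)$. Translate $y$ so that one $\xi_i$ vanishes. Then all $|\xi_i|$ and $|\xi_i-\xi_j|$ are at most $2\bar D$. For the constraint above, acting on the pair $(i,j)$, concavity gives
\[
g_\kappa(p)^\top(\xi_i-\xi_j)\ge h_\kappa(p,y)-h_\kappa(p,x(p))\ge\mu-h_0-C_1\eta .
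\]
Together with \eqref{gvar}, this yields
\[
g_\kappa(\tau)^\top(\xi_i-\xi_j)\ge\mu-\tfrac32h_0\ge\mu/4 .
\]

Let $\mathcal V(\tau)$ be the set of robots present throughout $[p,\tau]$. Every constraint with margin below $h_0$ acts on two of these robots. Every other constraint exerts a force of size at most $|\beta'(h_0)|$. The formation forces and the disturbances are bounded. Hence
\[
\sum_{i\in\mathcal V(\tau)}\xi_i^\top\dot v_i\ge\frac\mu4\Lambda-C(1+|v|^2).
\]
On integrating over the window, each robot contributes one velocity increment to the left side, so that side is at most $C\sup|v|$. Finally, $\int(1+|v|^2)\le\eta(1+\sup|v|)$.
\end{proof}

\medskip
\noindent\textit{Proof of Theorem~\ref{main}.}
Between switches, the vector field is measurable in time and locally Lipschitz in the state on the set of positive margins. Thus a unique maximal solution exists.

\emph{Step 1: boundedness.} Define
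\[
U=B+\tfrac12\sum_i(|v_i|^2-\bar v^2)_+ ,\qquad\text{so that}\quad U\le V\le U+C .
\]
By (P) and Assumption~\ref{a2}, $U$ does not increase at switches. Between switches, $\partial_tB\le C\Lambda$.

Consider the terms of $\dot U$ that involve robot $i$. If $|v_i|>\bar v$, the work of the barrier force cancels $v_i^\top\nabla_{x_i}B$. What remains is at most $C|v_i|-k_2|v_i|^3$. If $|v_i|\le\bar v$, the only term is $v_i^\top\nabla_{x_i}B\le\bar v\Lambda$. Since $\sum_i|v_i|^3\ge\bar N^{-1/2}|v|^3$, we obtain, almost everywhere,
\begin{equation}\label{Udot}
\dot U\le C(1+\Lambda)-\frac{k_2}{2\sqrt{\bar N}}|v|^3 .
\end{equation}

For $t\in[s,s+1]$ in the interval of existence, let
\[
Q=1+\sup_{[s,t]}U+\int_s^t|v|^3 .
\]
Then $\sup|v|\le CQ^{1/2}$, and H\"older's inequality gives $\int_s^t|v|\le Q^{1/3}$. By Lemma~\ref{L3}, $\int_s^t\Lambda\le CQ^{5/6}$. Integrating \eqref{Udot} from $s$ to each point of $[s,t]$ gives $Q\le C(1+U(s))+CQ^{5/6}$. Young's inequality then yields
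\begin{equation}\label{Q}
Q\le C(1+U(s)).
\end{equation}
Thus $U$ is bounded on bounded intervals. The margins stay away from zero, the velocities stay bounded, and the solution exists for all time.

\emph{Step 2: decay.} Take $t=s+1$. By \eqref{beta} and \eqref{Q},
\[
\int_s^{s+1}\!U\le\epsilon\int_s^{s+1}\!\Lambda+\frac12\int_s^{s+1}\!|v|^2\le C(1+U(s))^{5/6}.
\]
Some $\tau\in[s,s+1]$ therefore has $U(\tau)\le C(1+U(s))^{5/6}$. Applying \eqref{Q} from $\tau$ gives
\[
U(s+1)\le C(1+U(s))^{5/6}\le e^{-1}U(s)+C .
\]
Iterating, and using \eqref{Q} between the iteration times, proves \eqref{gups}. The bounds on the margins and on $u$ follow from $\beta(h_\kappa)\le V$ and \eqref{beta}. This proves (i). Statement (ii) follows from $h_k^+>0$ and \eqref{rho}.

\emph{Step 3: the interval $[t_l,t_l+T]$ within a mode.} Let $V_*=k_1\epsilon^2/(2\bar N)$. If $V<V_*$, then summing errors along paths gives $|e_k|<\epsilon$ for every pair. In that case \eqref{test} holds, and $B=0$ when all $n_k=n_k^d$.

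Suppose that $V(t_l)+T\|w\|^2/(4k_2)<V_*$. Then the test succeeds. As long as $V<V_*$,
\[
\dot V\le-k_2|v|^2+|v||w|\le\|w\|^2/(4k_2),
\]
so $V$ remains below $V_*$ on the whole interval. In the opposite case, $V(t_l)+\|w\|^2\ge1/C$, and we apply \eqref{gups}. In both cases,
\begin{equation}\label{first}
V(t)\le C\big(V(t_l)+\|w\|^2\big)\quad\text{on this interval}.
\end{equation}

\emph{Step 4: the rest of the mode.} Let $\tilde x$ be $x-x_d$ with its mean removed. Connectedness gives $|\tilde x|^2\le C|e|^2\le CW$ and $|\tilde x|\le C$. When all $n_k=n_k^d$, the function $W$ is convex in $x$, is invariant under translations, and vanishes at $x_d$. Hence $\tilde x^\top\nabla W\ge W$, and
\begin{align}
\frac{d}{dt}(\tilde x^\top v)&\le|v|^2-W+k_2|\tilde x|(|v|+|v|^2)+|\tilde x||w|\nonumber\\
&\le-\tfrac12V+C|v|^2+C|w|^2 .\label{cross}
\end{align}
After $t_l+T$, all $n_k=n_k^d$ and all $\rho_k=0$. Thus $W$ is time-invariant, and
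\[
\dot V\le-\frac{k_2}2|v|^2+\frac{|w|^2}{2k_2}.
\]
For a small $\alpha>0$ depending only on the parameters, $V_\alpha=V+\alpha\tilde x^\top v$ satisfies $V/2\le V_\alpha\le2V$ and $\dot V_\alpha\le-\alpha V_\alpha/4+C|w|^2$. With \eqref{first}, this proves (iii) for $\gamma=\alpha/4$. \hfill$\blacksquare$

\medskip
Estimate \eqref{gups} is uniform practical stability on the whole admissible set, measured by $V$. Near the desired formation, its residual can be made proportional to the energy added per switch, however high the switching rate.

\begin{cor}\label{cor}
In Theorem~\ref{main}, let $w=0$. Suppose that each interval $(s,s+1]$ contains at most $m$ switches, and that each switch raises $V$ by at most $\Theta\geq0$. There is $\vartheta\in(0,1)$, depending only on $m$ and the parameters, with the following property. If $C_m=m+m/(1-\vartheta)$ and $V(0)+C_m\Theta<V_*$, then
\[
V(t)\le\vartheta^{\lfloor t\rfloor}V(0)+C_m\Theta\qquad\text{for all }t\ge0 .
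\]
\end{cor}
\begin{proof}
While $V<V_*$, Step~3 shows that every test succeeds, $B=0$, and $\dot V\le-k_2|v|^2$ between switches. Each unit interval contains a switch-free interval $(s,s')$ of length $1/(m+1)$. Multiply \eqref{cross} by $f(t)=(t-s)^2(s'-t)^2$ and integrate by parts. Since $\dot f^2\le4f$ and $|\tilde x|^2\le CV$, Young's inequality gives
\[
\int_s^{s'}fV\le C\int_s^{s'}|v|^2\le C\big(V(s)-V(s'^-)\big).
\]
The left side is at least $V(s'^-)\int f$. Hence $V(s'^-)\le\vartheta V(s)$ for some $\vartheta<1$. It follows that $V(j+1)\le\vartheta V(j)+m\Theta$, and that $V\le V(j)+m\Theta$ on $[j,j+1]$. Induction on the integer $j$ gives the claimed bound and keeps $V$ below $V_*$.
\end{proof}

The proof in \cite{SDD} works in a compact sublevel set of the BLF whose only critical point is the desired formation. Every component of such a set contains a local minimum, so the set is connected. It is also bounded away from the constraints. Its states therefore meet the hypotheses of Lemma~\ref{L2} for suitable $D$ and $m_0$, whatever the ratio $d_{\max}/d_{\min}$. This compares the states allowed at switching instants, since the two closed loops are different.

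\section{Sharpness of the Range Condition}
Lemma~\ref{L1} and Theorem~\ref{main} show that \eqref{range} makes every desired formation reachable. We now show that, over all graphs, the factor $\chi_\phi$ must grow linearly with the longest cycle.

\begin{prop}\label{lock}
For every even $\nu\ge8$, there are a connected graph $(\mathcal V,\mathcal E)$ on $N=8\nu-2$ robots and distances with
\[
d_{\max}>(N/9)\,d_{\min}
\]
for which the following holds whenever $\mathcal H\supseteq\mathcal E$. With all edges established, there is a nonempty open set of admissible configurations from which no continuous motion satisfying \eqref{con} can bring a certain pair within distance $d_{\max}$. Yet some desired formation satisfies \eqref{con} and has all pairs within distance $d_{\max}$. The longest cycle of $(\mathcal V,\mathcal H)$ has length between $4\nu$ and $N$.
\end{prop}
\begin{proof}
Take the unit circles $\Gamma$ and $\Gamma'$ in the planes spanned by $(\mathbf b_1,\mathbf b_2)$ and $(\mathbf b_1,\mathbf b_3)$. Place $4\nu$ equally spaced robots on each, starting at $\mathbf b_1$. The circles share the robots at $\pm\mathbf b_1$, so this configuration $q$ has $N$ robots.

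Join consecutive robots on a circle by a \emph{strut}, of length $\ell=2\sin\frac{\pi}{4\nu}$. Join robots with orthogonal position vectors by a \emph{cable}, of length $\sqrt2$. Let $\mathcal E$ consist of the struts and cables. Robots at angles $\theta$ and $\theta'$ on different circles have inner product $\cos\theta\cos\theta'$. Hence all distances in $q$ are at least $\ell$.

\emph{Step 1: first-order rigidity.} Let $z$ be a velocity assignment that, to first order, shortens no strut and lengthens no cable. We show that $z$ is an infinitesimal rigid motion.

On one circle, let $r_j$ and $\tau_j$ be the radial and tangential velocities. The chord from robot $j$ to robot $j+a$, with half-angle $\psi=\pi a/(4\nu)$, changes length at the rate
\begin{equation}\label{chord}
(r_j+r_{j+a})\sin\psi+(\tau_{j+a}-\tau_j)\cos\psi .
\end{equation}
Summing over $j$ gives $\sum r_j\ge0$ for the struts ($a=1$) and $\sum r_j\le0$ for the cables ($a=\nu$). Therefore all these rates vanish.

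For each frequency $-2\nu<p\le2\nu$, the discrete Fourier coefficients then satisfy
\[
\hat r_p\sin\psi\cos(p\psi)+\mathrm i\,\hat\tau_p\cos\psi\sin(p\psi)=0
\]
for $\psi=\psi_1:=\pi/(4\nu)$ and for $\psi=\pi/4$. This system has rank at least one. Its determinant is a nonzero multiple of
\[
\tan\psi_1\cos(p\psi_1)\sin\frac{p\pi}4-\sin(p\psi_1)\cos\frac{p\pi}4 .
\]
There are three cases.
\begin{itemize}
\item If $p\equiv0\pmod4$, the determinant vanishes only for $p=0$.
\item If $p\equiv2\pmod4$, then $|p|<2\nu$ because $\nu$ is even, and the determinant does not vanish.
\item If $p$ is odd, vanishing requires $|\tan(p\psi_1)|=\tan\psi_1$, that is, $p=\pm1$.
\end{itemize}
The solution space thus has dimension at most three, so it consists of the planar rigid motions. The in-plane velocities on each circle are therefore rigid. In particular, the distance between the robots at $\pm\mathbf b_3\in\Gamma'$ is stationary.

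Subtract a rigid motion from $z$ so that the in-plane velocities on $\Gamma$ vanish. Subtract a further translation along $\mathbf b_3$ and rotations about $\mathbf b_1$ and $\mathbf b_2$, so that the robot at $\mathbf b_3$ is at rest. Each robot $q_j\in\Gamma$ now has a velocity $\zeta_j\mathbf b_3$. The robot at $-\mathbf b_3$ has a velocity $z_-$ orthogonal to $\mathbf b_3$. The cables from $q_j$ to $\pm\mathbf b_3$ give
\[
0\le\zeta_j\le q_j^\top z_- .
\]
Since $\sum_jq_j=0$, all these terms vanish, and so $z_-=0$.

By symmetry, $z$ is also a rigid motion on the robots of $\Gamma'$ together with those at $\pm\mathbf b_2$. That motion vanishes at the six points $\pm\mathbf b_a$, so it is zero.

\emph{Step 2: locking.} We use the standard passage from first-order rigidity to locking \cite{RW,CDR}. Let $\mathcal O$ be the orbit of $q$ under proper rigid motions. Let $F(x)$ be the largest of the numbers $\ell-d_k$ over struts and $d_k-\sqrt2$ over cables.

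We claim that $F>0$ at all points outside $\mathcal O$ that are close enough to it. Otherwise, there are $x^j\notin\mathcal O$ with $F(x^j)\le0$ and $\dist(x^j,\mathcal O)\to0$. After rigid motions, we may assume that $q$ is a nearest point of $\mathcal O$ to each $x^j$. A limit point of $(x^j-q)/|x^j-q|$ is then a unit vector that is orthogonal to all infinitesimal rigid motions and satisfies the inequalities of Step~1. This is a contradiction.

Hence, for some $\eta\in(0,0.1)$, the function $F$ is positive on $\{\dist(x,\mathcal O)=\eta\}$. This set is compact modulo rigid motions, so $F$ has a positive minimum $F_0$ there. Choose $0<\zeta<\min\{F_0,\ell,0.1\}$ and set
\[
d_{\min}=\ell-\zeta,\qquad d_{\max}=\sqrt2+\zeta .
\]
Every admissible configuration has $F<\zeta$. Thus no admissible motion leaves the set of admissible configurations with $\dist(x,\mathcal O)<\eta$. This set is open and contains $q$. In it, the robots initially at $\pm\mathbf b_1$ stay at distance at least $2-2\eta>d_{\max}$. Moreover,
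\[
\frac{d_{\max}}{d_{\min}}>\frac{\sqrt2}{\ell}>\frac{2\sqrt2}{\pi}\nu>0.9\,\nu>\frac N9 .
\]

For the desired formation, take $N$ points of a cubic grid with spacing $\ell$ and $\lceil N^{1/3}\rceil$ points per side. For $\nu\ge8$, its diameter is less than $2\sqrt3\,\nu^{1/3}\ell\le0.9\,\nu\ell<\sqrt2$. Finally, each circle is a cycle of length $4\nu$.
\end{proof}

For these teams, no controller achieves the desired formation from almost all admissible states, and no controller can establish a prospective edge between the robots at $\pm\mathbf b_1$ from the locked set. Consequently, a condition of the form $d_{\max}>f(c_\phi)d_{\min}$ suffices on all graphs for $f(c)=\sqrt3(c-1)$, but not for any $f$ with $f(c)\le c/9$ for all large $c$.

\section{CONCLUSIONS}
Under bounded team size and the admission conditions of Assumptions~\ref{a1}--\ref{a2}, rotating half-spaces give safe reconfiguration of double-integrator teams from every admissible state, without a dwell time and with prescribed link deadlines. The rule is edge-local under a range condition whose worst-case order is sharp. For all but finitely many ratios, a planned rule needs only reachability and bounded edge lengths at the switches.

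Some limitations remain. The constants are not explicit and depend on $\bar N$, and the inputs are bounded but not by a prescribed limit. We give no complexity bound for the planned rule. Switches that keep failing \eqref{test} can restart the rotation indefinitely. Statements (i) and (ii) then remain valid, but the formation need not converge. The best constant in the range condition, between $1/9$ and $\sqrt3$, is open.

\begin{thebibliography}{99}
\bibitem{FF} M. Franceschelli and P. Frasca, ``Stability of open multiagent systems and applications to dynamic consensus,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{Xue} M. Xue, Y. Tang, W. Ren, and F. Qian, ``Stability of multi-dimensional switched systems with an application to open multi-agent systems,'' \emph{Automatica}, vol. 146, 2022.
\bibitem{Res1} E. Restrepo, A. Lor\'ia, I. Sarras, and J. Marzat, ``Consensus of open multi-agent systems over dynamic undirected graphs with preserved connectivity and collision avoidance,'' in \emph{Proc. IEEE CDC}, 2022.
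\bibitem{Cheng} T.-H. Cheng, Z. Kan, J. A. Rosenfeld, and W. E. Dixon, ``Decentralized formation control with connectivity maintenance and collision avoidance under limited and intermittent sensing,'' in \emph{Proc. ACC}, 2014.
\bibitem{Res2} E. Restrepo, A. Lor\'ia, I. Sarras, and J. Marzat, ``Robust rendezvous control of UAVs with collision avoidance and connectivity maintenance,'' in \emph{Proc. ACC}, 2022.
\bibitem{Huang} Y. Huang, Z. Meng, and D. V. Dimarogonas, ``Prescribed performance formation control for second-order multi-agent systems with connectivity and collision constraints,'' \emph{Automatica}, vol. 160, 2024.
\bibitem{Lift} ``Planar formation control on trees is convex in lifted coordinates,'' arXiv:2612.21932, 2026.
\bibitem{Pur} Y. Purswani, S. Agarwal, and A. Tiwari, ``Safety and connectivity certificates for finite-time formation transitions,'' arXiv:2611.13927, 2026.
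\bibitem{Liu} H. Liu, Y. Yang, Y. Zhang, and W. Luo, ``Spatio-temporal reconnection for multi-robot networks using adaptive prescribed-time CBFs,'' arXiv:2606.01526, 2026.
\bibitem{Shi} H. Shi, T. Gao, L. Gao, M. Kuang, and J. Zhu, ``Minimum-displacement safe admission to open formations under fixed deadlines,'' arXiv:2612.48141.
\bibitem{SDD} P. \c{S}ekercio\u{g}lu, N. De Carli, and D. V. Dimarogonas, ``Safe formation control of open multi-robot systems with connectivity-preserving reconfiguration,'' arXiv:2609.29939, 2026.
\bibitem{Zhou} D. Zhou, Z. Wang, S. Bandyopadhyay, and M. Schwager, ``Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells,'' \emph{IEEE Robot. Autom. Lett.}, vol. 2, 2017.
\bibitem{Park} H. Park, S. Di Cairano, and I. Kolmanovsky, ``Model predictive control for spacecraft rendezvous and docking with a rotating/tumbling platform and for debris avoidance,'' in \emph{Proc. ACC}, 2011.
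\bibitem{Farber} M. Farber, ``Configuration spaces and robot motion planning algorithms,'' arXiv:1701.02083, 2017.
\bibitem{Lee} J. G. Lee, T. Berger, S. Trenn, and H. Shim, ``Edge-wise funnel output synchronization of heterogeneous agents with relative degree one,'' arXiv:2110.05330, 2021.
\bibitem{Minty} G. J. Minty, ``A theorem on $n$-coloring the points of a linear graph,'' \emph{Amer. Math. Monthly}, vol. 69, 1962.
\bibitem{Tanaka} H. Tanaka, ``Stochastic differential equations with reflecting boundary condition in convex regions,'' \emph{Hiroshima Math. J.}, vol. 9, 1979.
\bibitem{RW} B. Roth and W. Whiteley, ``Tensegrity frameworks,'' \emph{Trans. Amer. Math. Soc.}, vol. 265, 1981.
\bibitem{CDR} R. Connelly, E. D. Demaine, and G. Rote, ``Infinitesimally locked self-touching linkages with applications to locked trees,'' \emph{Contemp. Math.}, vol. 304, 2002.
\bibitem{BBK} Y. Baryshnikov, P. Bubenik, and M. Kahle, ``Min-type Morse theory for configuration spaces of hard spheres,'' \emph{Int. Math. Res. Not.}, 2014.
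\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\end{document}
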